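# When Single-Scenario Facets Give a Bounded Gap for Multi-Stage Stochastic Covering Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the bound obtained by adding all single-scenario facets to the extensive form of a multi-stage stochastic covering program. The programs have binary and continuous variables and nonnegative data, and the column of each binary variable is known when that variable is chosen. For every family of coefficient matrices closed under deleting columns, we give necessary and sufficient conditions for this bound to be within a constant factor of the optimum, uniformly over all scenario trees, costs and right-hand sides. One condition is purely combinatorial: the columns can be colored online with boundedly many colors so that no large set of columns isolated by a row is monochromatic. A related parameter κ determines the worst-case ratio up to a polynomial: the ratio lies between κ/16 and O(κ⁵ ln²κ). When κ is finite, knapsack-cover inequalities already give a constant ratio. When it is infinite, facets involving any fixed number of scenarios do not.

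**Keywords** stochastic programming · single-scenario facets · integrality gap · online rounding · online coloring

## 1 Introduction

Many planning problems require resources to be acquired over time while prices and requirements are gradually revealed. They are modeled as multi-stage stochastic mixed-integer programs (SMIPs) on a scenario tree. The convex hull of the resulting extensive form is rarely understood, whereas the deterministic problem along one scenario often is. It is therefore common to strengthen the extensive form with inequalities derived one scenario at a time.

Karagoz, Mildebrath and Schaefer [13] ask how strong such inequalities are. They study when a single-scenario facet remains a facet of a two-stage extensive form, observe that these facets need not describe the convex hull, and propose multi-stage programs as a next step. We measure strength by the bound that all single-scenario facets give together, which is also the bound of dual decomposition [5]. Our question is which constraint structures keep this bound within a constant factor of the optimum, however many stages and scenarios there are.

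Earlier work gives bounds for particular structures. Dey et al. [10] analyze sparse cuts, and their guarantee for two-stage covering programs grows with the number of scenarios. Dey et al. [11] study dual decomposition on random two-stage packing programs. Swamy and Shmoys [19] round multi-stage covering relaxations with a loss proportional to the number of stages. The closest work is that of Byrka and Srinivasan [4], who remove this loss by rounding online. Their factors are logarithmic in the number of rows or, for set cover, linear in the number of nonzeros per row. Online rounding has since been developed for matchings and multi-cover [16] and for facility location [15]. We know of no earlier condition that is both necessary and sufficient.

Our conditions are related to notions from combinatorial geometry. Sparse graphs on the columns yield small ε-nets [17], and bounds on the number of small rows yield offline rounding guarantees [8, 20]. Online colorings of hypergraphs are studied in [2, 14]. We show that, in the multi-stage setting, sparse graphs, colorings and constant-factor rounding are equivalent.

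For the covering programs (1) below, and matrix families closed under deleting columns, we obtain the following results.

1. We characterize the families for which single-scenario facets have a bounded worst-case gap, and we determine that gap up to a polynomial (Theorem 1).
2. We show that knapsack-cover inequalities, single-scenario facets, and facets for any fixed number of scenarios have bounded gaps on exactly the same families (Corollary 1).
3. We obtain constant gaps for matrices with unimodal rows, and for cooperative covering with a fixed polynomial decay rate in any metric space (Corollaries 3 and 4).

## 2 Necessary and Sufficient Conditions for a Bounded Gap

For a vector $w$ and a set $Q$, we write $w(Q)=\sum_{e\in Q}w_e$. The columns of every matrix are ordered. We write $M[J]$ for the submatrix of $M$ with column set $J$, and $M_{\le e}$ for the prefix ending at column $e$. The symbols $\mathbb P$ and $\mathbb E$ refer to auxiliary randomness in the proofs. Proofs and examples omitted from the main text appear in the Appendix.

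Consider a finite rooted tree whose root-to-leaf paths are the scenarios. Node $v$ has probability $\Pr(v)>0$, an ordered and possibly empty list of binary variables $x_e$, and a vector $y^v$ of continuous variables. Each binary variable has a column $a_e\in\mathbb R^m_+$, and we also refer to $e$ as a column. Let $E_v$ list the columns on the path from the root to $v$, in order of appearance. Let $y^{[v]}$ collect the continuous variables on that path. The extensive form is

$$
\begin{aligned}
z^*=\min\ &\sum_v \Pr(v)\Big(\sum_{e\text{ at }v}c_ex_e+q^vy^v\Big)\\
\text{s.t. }&\sum_{e\in E_v}a_ex_e+W^vy^{[v]}\ge b^v\qquad\forall v,\\
&x\text{ binary},\quad y\ge 0,
\end{aligned}\tag{1}
$$

where all data are nonnegative. Note that $a_e$ is the same at all descendants of the node containing $e$. We consider feasible programs only.

For a group of scenarios, keep only the variables and constraints on their paths, and take the convex hull of the feasible set. Let $z^g$ be the minimum of the objective over the points whose restrictions lie in these hulls for all groups of at most $g$ scenarios. Thus $z^1$ is the bound from complete descriptions of all single-scenario polyhedra.

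For a node $v$, a row $i$, and $G\subseteq E_v$ with $r=b_i^v-\sum_{e\in G}a_{ie}>0$, the *knapsack-cover inequality* [6] is

$$
\sum_{e\in E_v\setminus G}\min\{a_{ie},r\}\,x_e+(W^vy^{[v]})_i\ge r. \tag{KC}
$$

It is valid for every scenario through $v$. Indeed, it holds trivially if a chosen column outside $G$ has $a_{ie}\ge r$, and otherwise it follows from row $i$. Let $z^{\rm KC}$ be the bound from all inequalities (KC), with $0\le x\le1$ and $y\ge0$. Then $z^{\rm KC}\le z^1\le z^g\le z^*$.

**Definition 1** A *family* $\mathcal A$ is a nonempty set of nonnegative matrices closed under deleting columns. Program (1) is *over* $\mathcal A$ if $(a_e)_{e\in E_v}\in\mathcal A$ for every $v$. The *gap* $\Gamma_g(\mathcal A)$ is the least $\gamma\ge1$ such that $z^*\le\gamma z^g$ for every program over $\mathcal A$, or $\infty$ if there is none. We write $\Gamma=\Gamma_1$, and define $\Gamma_{\rm KC}$ in the same way.

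The tree, costs, right-hand sides and nonnegative matrices $W^v$ are unrestricted. A family may be a structural class, such as all interval matrices. It may also consist of all sequences of columns of one fixed matrix.

**Definition 2** A nonempty set $I$ of columns of $M$ is *isolated* if some row $i$ satisfies
$$\min_{e\in I}M_{ie}>\sum_{e\notin I}M_{ie}.$$
We let $d(\mathcal A)$ be the supremum of the number of columns of a matrix in $\mathcal A$ in which every nonempty column set is isolated.

In a 0/1 matrix, the isolated sets are the nonempty row supports, and $d$ is essentially the Vapnik–Chervonenkis dimension. We will often use the following fact: if $I$ is isolated in $M$ and meets $J$, then $I\cap J$ is isolated in $M[J]$.

**Definition 3** Let $h\ge2$ and $K\ge1$ be integers, and let $D\ge1$.

1. $\mathcal A$ is *$(h,D)$-linkable* if some rule links each column $e$ of each $M\in\mathcal A$ to at most $D$ earlier columns, using only $M_{\le e}$, so that every isolated $h$-set contains a linked pair.
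2. $\mathcal A$ is *$(h,D)$-colorable* if some rule gives each column $e$ one of $D$ colors, using only $M_{\le e}$, so that no isolated $h$-set is monochromatic.
3. $\mathcal A$ is *$(K,p)$-selectable* if every finite subfamily $\mathcal F$ with a common number of rows admits a random map $\xi:\mathcal F\to\{0,1\}$ with two properties. First, $\mathbb P(\xi(M)=1)\le p$ for all $M$. Second, every isolated $K$-set of every $M\in\mathcal F$ always contains a column $e$ with $\xi(M_{\le e})=1$.

The *link number* $\kappa(\mathcal A)$ is the least integer $k\ge2$ such that $d(\mathcal A)\le k$ and $\mathcal A$ is $(k,2^k)$-linkable, or $\infty$ if there is none.

Linkability persists when $h$ or $D$ increases, because the first $h$ columns of a larger isolated set are isolated in a prefix.

Lemmas 1 and 2 derive links from a bounded gap. The first uses the duality between gaps and rounding, as in Carr and Vempala [7].

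**Lemma 1** *If $\Gamma_g(\mathcal A)=\gamma<\infty$, then $\mathcal A$ is $(K,1/2)$-selectable for $K=\lceil2g\gamma\rceil$.*

*Proof* Build a tree with node set $\mathcal F$, rooted at the matrix with no columns. The parent of $M$ is obtained by deleting its last column, and that column is the only variable at $M$. These nodes have zero right-hand sides.

For every $M$ and every $K$-set $I$ isolated in $M$ by a row $i$, attach to $M$ a leaf without variables. Its right-hand side is $\min_{e\in I}M_{ie}$ in row $i$ and zero elsewhere. For binary $x$, this constraint is equivalent to $x(I)\ge1$. Empty nodes can be added to give all scenarios the same length.

Any $g$ scenarios impose at most $g$ such constraints. Choosing a uniformly random column from each of their sets satisfies them and uses each column with probability at most $g/K$. The feasible sets are closed upwards, so the constant vector $g/K$ is feasible for the relaxation defining $z^g$.

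The objective can be any nonnegative vector $c$. Hence, for every such $c$, there is a feasible binary $\xi$ with $c\xi\le(\gamma g/K)\,c\mathbf 1\le c\mathbf 1/2$. By the minimax theorem, some distribution over feasible solutions has all marginals at most $1/2$. Set $\xi=0$ at the root. □

**Lemma 2** *If $\mathcal A$ is $(K,p)$-selectable with $p<1$, then $d(\mathcal A)\le(K-1)/(1-p)$, and $\mathcal A$ is $(h,D)$-linkable for*
$$h=\Big\lceil\frac{2K}{1-p}\Big\rceil,\qquad D=\frac{2^{h+2}}{(1-p)^2}.$$

*Proof* Suppose all nonempty column sets of an $n$-column matrix are isolated. Then at most $K-1$ of its columns are unselected, while the expected number is at least $(1-p)n$. This proves the first claim.

A linking rule makes one of finitely many choices for each matrix, and each requirement involves only the prefixes of one matrix. By compactness, it suffices to construct a rule for each finite subfamily $\mathcal F$ with a common number of rows. Let $\xi$ be its random map.

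We link a column to those earlier columns whose presence noticeably affects its selection. Fix $M\in\mathcal F$ with columns $1,\dots,n$. Let $\beta_1,\dots,\beta_n$ be fair bits, independent of each other and of $\xi$, and put
$$Z_e=\xi\big(M[\{f<e:\beta_f=1\}\cup\{e\}]\big).$$
Let $\mathcal G_f=\sigma(\xi,\beta_1,\dots,\beta_f)$ and $\Delta_fZ_e=\mathbb E[Z_e\mid\mathcal G_f]-\mathbb E[Z_e\mid\mathcal G_{f-1}]$. Link $e$ to $f<e$ if
$$\|\Delta_fZ_e\|_2\ge\eta:=(1-p)2^{-h/2}/4.$$
This rule depends only on $M_{\le e}$ and the distribution of $\xi$. Orthogonality gives $\sum_f\|\Delta_fZ_e\|_2^2\le\operatorname{Var}Z_e\le1/4$, so $e$ has at most $1/(4\eta^2)=D$ links.

Suppose an isolated set $I=\{e_1<\dots<e_h\}$ contains no linked pair. Define
$$L_0=1,\qquad L_t=2L_{t-1}\,\mathbf 1[\beta_{e_t}=1-Z_{e_t}].$$
Both $Z_{e_t}$ and $L_{t-1}$ are $\mathcal G_{e_t-1}$-measurable. Therefore $\mathbb E[L_t\mid\mathcal G_{e_t-1}]=L_{t-1}$, $\mathbb EL_t=1$, and $\|L_t-L_{t-1}\|_2=2^{(t-1)/2}$.

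Let $J=\{f:\beta_f=1\}$. If $L_h>0$, then $I\cap J=\{e\in I:Z_e=0\}$. This set has fewer than $K$ elements. Otherwise its first $K$ elements would be isolated in a prefix of $M[J]$, with none of them selected. Consequently,
$$h-K+1\le\sum_{t=1}^h\mathbb E[L_hZ_{e_t}]=\sum_{t=1}^h\mathbb E[L_{t-1}Z_{e_t}].\tag{2}$$
On the other hand, $L_s-L_{s-1}$ is a martingale difference at time $e_s$. By the Cauchy–Schwarz inequality,
$$
\begin{aligned}
\mathbb E[L_{t-1}Z_{e_t}]&=\mathbb EZ_{e_t}+\sum_{s<t}\mathbb E[(L_s-L_{s-1})\Delta_{e_s}Z_{e_t}]\\
&\le p+\eta\sum_{s<t}2^{(s-1)/2}\le p+2\eta\,2^{h/2}=1-\frac{1-p}{2}.
\end{aligned}
$$
The right side of (2) is thus at most $h-K$, a contradiction. □

For the converse, links among a bounded number of columns must control fractional solutions with arbitrarily small entries. Lemma 3 provides this step. We write $f\prec e$ if $f$ precedes $e$ on a path from the root. An *initial segment* of a column set $A$ is a set $\{f\in A:f\preceq e\}$.

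**Lemma 3** *Consider a program over an $(h,D)$-linkable family, a set $A$ of its columns with weights $w_e\in(0,1]$, and integers $k\ge0$, $j\ge1$. There are sets $N_{kj}(e)\subseteq\{f\in A:f\prec e\}$, for $e\in A$, such that*
$$w(N_{kj}(e))\le D\,(2^{k+j+7}h)^{h+1}$$
*and the following holds.*

*Let $E$ be an initial segment of $A$. For a row $i$ and $r>0$, let $u_e=\min\{a_{ie}/r,1\}$, and suppose $\sum_{e\in E}u_ew_e\le2$. Let $Q\subseteq\{e\in E:u_e\ge2^{-k}\}$ satisfy $w(Q)\ge2^{-j-5}$ and $w_e\le w(Q)/(2h^2)$ for all $e\in Q$. Then some $e\in Q$ has*
$$w(N_{kj}(e)\cap Q)\ge w(Q)/(2h^2).$$

*Proof* Let $V$ contain each $e\in A$ independently with probability $\pi_e=2^{-k-2}w_e$. Along each path, apply the linking rule to the columns of $V$. For $f\prec e$, let $\varphi(f,e)$ be the probability that $e$ is linked to $f$, given $f,e\in V$. Then $\sum_f\pi_f\varphi(f,e)\le D$. Put
$$\delta=(2^{k+j+7}h)^{-h},\qquad N_{kj}(e)=\{f\in A:f\prec e,\ \varphi(f,e)\ge\delta\}.$$
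We have $w(N_{kj}(e))\le2^{k+2}D/\delta$, which gives the size bound.

Suppose the conclusion fails for $Q$, and let $s=\pi(Q)$. The assumptions give $2^{-k-j-7}\le s\le1/2$. Call an $h$-subset of $Q$ *free* if it contains no pair $f,e$ with $f\in N_{kj}(e)$.

Draw $h$ columns independently from $Q$ with distribution $\pi/s$. Two given draws coincide, or one lies in the set $N_{kj}$ of the other, with probability at most $3/(2h^2)$. The draws therefore form a free $h$-set with probability at least $1/4$. Since $\prod_{e\in Q}(1-\pi_e)\ge1-s\ge1/2$,
$$\mathbb P(V\cap Q\text{ is a free $h$-set})\ge\frac12\sum_{I\text{ free}}\prod_{e\in I}\pi_e\ge\frac{s^h}{8\,h!}.$$

Next, $\mathbb E\,u(V\cap(E\setminus Q))\le2^{-k-1}$. By Markov's inequality, this sum is less than $2^{-k}$ with probability at least $1/2$, independently of $V\cap Q$. In that case each of its terms is less than one and so equals $a_{ie}/r$.

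Thus, with probability at least $s^h/(16\,h!)$, the set $V\cap Q$ is a free $h$-set that is isolated among the columns $V\cap E$. It then contains a linked pair with $\varphi(f,e)<\delta$. By the union bound, however, the probability of such a pair is at most
$$\delta\sum_{f\prec e\text{ in }Q}\pi_f\pi_e<\frac{\delta s^2}{2}\le\frac\delta8\le\frac{s^h}{8h^h}\le\frac{s^h}{16\,h!}.$$
This is a contradiction. □

We also need a sampling bound. Let $\mathcal H$ be a collection of pairs $(U,U')$ with $U\subseteq U'\subseteq N$, where $N$ is finite. It *shatters* $J\subseteq N$ if, for each $I\subseteq J$, some pair has $I\subseteq U$ and $(J\setminus I)\cap U'=\varnothing$. Lemma 4 combines the double-sampling argument of [12] with a counting argument of Alon et al. [1].

**Lemma 4** *Suppose $\mathcal H$ shatters no set of size $d+1$. Let $S$ contain each $f\in N$ independently with probability $\mu_f$, where $\mu(N)\le n$ and $n\ge1$. For $t\ge8$,*
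$$\mathbb P\big(\exists(U,U')\in\mathcal H:\ \mu(U)\ge t,\ |S\cap U'|<\mu(U)/8\big)\le4\exp\big(2d\ln^2(13n)-t/12\big).$$

We now round by sampling and then repairing, an idea used offline in [9]. Here the repair is repeated at increasing sampling rates, and each column decides whether to continue by inspecting only its sets $N_{kj}(e)$. This avoids any union bound over scenarios.

**Proposition 1** *There is an absolute constant $C_0$ with the following property. Let $\mathcal A$ be $(h,D)$-linkable, let $d\ge\max\{1,d(\mathcal A)\}$ be an integer, and put*
$$\ell=h\ln h+\ln(dD),\qquad\Lambda=C_0\,d\,h^2\ell^2.$$
*Consider a program over $\mathcal A$ with column weights $w\ge0$, and let $G=\{e:w_e\ge1/(4\Lambda)\}$. There is a random column set $S\supseteq G$ with $\mathbb P(e\in S)\le8\Lambda w_e$ for all $e$ such that, with probability one, for all $v$, $i$ and $r>0$,*
$$\sum_{e\in E_v\setminus G}\min\{a_{ie},r\}w_e\ge r\quad\Longrightarrow\quad\sum_{e\in(S\cap E_v)\setminus G}a_{ie}\ge r.\tag{3}$$

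*Proof* We take $C_0\ge256$ and write $\Lambda_j=4^j\Lambda$. Let $B_1=\{e:w_e>0\}$, and take the sets $N_{kj}(e)$ of Lemma 3 for $A=B_1\setminus G$.

*Construction.* For $j=1,2,\dots$, let $S_j$ contain each $e\in B_j$ independently with probability $\min\{1,\Lambda_jw_e\}$. Let $A_j=\{e\in B_j:\Lambda_jw_e<1\}$, so that $A_1=A$. For $e\in A_j$ and $k\ge0$, let $\mathcal H_{kj}(e)$ consist of the pairs
$$
\begin{aligned}
U&=\{f\in N_{kj}(e)\cap A_j:a_{if}\ge\theta\},\\
U'&=\{f\in N_{kj}(e)\cap A_j:a_{if}>\theta/(d+1)\},
\end{aligned}
$$
over all rows $i$ and all $\theta>0$. Put $e\in A_j$ into $B_{j+1}$ if, for some $k$ and some pair in $\mathcal H_{kj}(e)$,
$$w(U)\ge\tau_{kj}:=2^{k/2-j-6}/h^2\qquad\text{and}\qquad|S_j\cap U'|<\Lambda_jw(U)/8.\tag{4}$$
There are finitely many columns, so $A_j$ is eventually empty. Let $S=\bigcup_jS_j$. Note that $G\subseteq S_1$.

*Marginals.* Suppose $\mathcal H_{kj}(e)$ shatters $d+1$ columns. They lie on one path, and each nonempty subset is isolated among them because $d\theta/(d+1)<\theta$. This contradicts $d(\mathcal A)\le d$.

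Condition on $S_1,\dots,S_{j-1}$, which determine $A_j$. Lemma 4 applies with $\mu_f=\Lambda_jw_f$ and
$$n=\Lambda_jD(2^{k+j+7}h)^{h+1},\qquad t=\Lambda_j\tau_{kj}=C_0d\ell^2\,2^{j+k/2-6}\ge8.$$
Since $\ell\ge h\ln2$ and $\ln\Lambda\le\ln C_0+2\ell$, we have $\ln(13n)\le(20+\ln C_0)\ell(j+k)$. The exponent in Lemma 4 is therefore at most
$$d\ell^2\Big(2(20+\ln C_0)^2(j+k)^2-\frac{C_0}{768}\,2^{j+k/2}\Big).$$
The ratio $(j+k)^2/2^{j+k/2}$ is bounded. Hence, for a sufficiently large absolute constant $C_0$, the exponent is at most $-5(j+k)$ for all $j\ge1$ and $k\ge0$. Summing over $k$ gives $\mathbb P(e\in B_{j+1})\le8^{-j}$, and so
$$\mathbb P(e\in S)\le\sum_{j\ge1}8^{1-j}\,4^j\Lambda w_e=8\Lambda w_e.$$

*Feasibility.* Suppose (3) fails for $v,i,r$, and let $u_e=\min\{a_{ie}/r,1\}$. Let $E$ be the shortest initial segment of $A$ within $E_v$ that has $\sum_Eu_ew_e\ge1$. This sum is at most 2, and
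$$\sum_{f\in S\cap E}a_{if}<r.\tag{5}$$
All weights in $A$ are less than $1/4$, so the columns of $S\cap E$ contribute less than $1/4$ to $\sum_Eu_ew_e$.

Every $e\in E\setminus S$ lies in $A_j\setminus B_{j+1}$ for exactly one $j$. For $k\ge0$ and $j\ge1$, define
$$Q_{kj}=\{e\in(E\setminus S)\cap(A_j\setminus B_{j+1}):2^{-k}\le u_e<2^{1-k}\}.$$
Then $\sum_{k,j}2^{1-k}w(Q_{kj})>3/4$. Call $(k,j)$ *heavy* if $w(Q_{kj})\ge2^{k/2-j-5}$. The other pairs contribute at most $2^{-4}\sum_{k\ge0}2^{-k/2}<1/4$ to this sum. We can therefore fix $j$ with
$$\sum_{k:\,(k,j)\text{ heavy}}2^{-k}w(Q_{kj})\ge2^{-j-2}.\tag{6}$$

Let $(k,j)$ be heavy. Each weight in $Q_{kj}$ is less than $1/\Lambda_j\le w(Q_{kj})/(2h^2)$. By Lemma 3, some $e\in Q_{kj}$ has
$$w(N_{kj}(e)\cap Q_{kj})\ge w(Q_{kj})/(2h^2)\ge\tau_{kj}.$$
The pair in $\mathcal H_{kj}(e)$ for row $i$ and $\theta=2^{-k}r$ has $U\supseteq N_{kj}(e)\cap Q_{kj}$ and $U'\subseteq E$. As $e\notin B_{j+1}$, the second inequality in (4) must fail. Thus
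$$n_k:=\Big|\Big\{f\in S\cap E:a_{if}>\frac{2^{-k}r}{d+1}\Big\}\Big|\ge\frac{\Lambda_jw(Q_{kj})}{16h^2}.$$
By (6), $\sum_{k\ge0}2^{-k}n_k\ge\Lambda/(32h^2)\ge8d$. However, summing a geometric series for each column and using (5) gives
$$\sum_{k\ge0}2^{-k}n_k\le\sum_{f\in S\cap E}\frac{2(d+1)a_{if}}r<2(d+1)\le4d.$$
This contradiction proves (3). □

We can now state the main result.

**Theorem 1** *Let $\mathcal A$ be a family of nonnegative matrices closed under deleting columns. The following are equivalent for programs (1) over $\mathcal A$:*

1. *Single-scenario facets have a bounded gap, that is, $\Gamma(\mathcal A)<\infty$.*
2. *$\mathcal A$ is $(h,D)$-linkable for some $h$ and $D$.*
3. *$\mathcal A$ is $(h,D)$-colorable for some $h$ and $D$.*
4. *$\mathcal A$ is $(K,p)$-selectable for some $K$ and some $p<1$.*

*These conditions hold exactly when $\kappa=\kappa(\mathcal A)$ is finite. In that case, for an absolute constant $C$,*
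$$\kappa/16\le\Gamma(\mathcal A)\le\Gamma_{\rm KC}(\mathcal A)\le C\kappa^5\ln^2\kappa.$$

*Proof* Condition 1 implies Condition 4 by Lemma 1. By Lemma 2, Condition 4 implies that $d(\mathcal A)$ is finite and that Condition 2 holds, so $\kappa$ is finite.

Given Condition 2, give each column the first color not used by the earlier columns to which it is linked. This proves Condition 3 with at most $D+1$ colors. Given Condition 3 with $D$ colors, select all columns except those of one uniformly random color. This proves Condition 4 with $K=h$ and $p=1-1/D$.

Now suppose $\mathcal A$ is $(h,D)$-linkable and $d(\mathcal A)\le d$ for an integer $d\ge1$. Let $(x,y)$ attain $z^{\rm KC}$, and apply Proposition 1 with $w=2x$. We claim that the indicator vector of $S$, together with $2y$, is feasible for (1).

Fix $v$ and $i$, and let $r=b_i^v-\sum_{e\in G\cap E_v}a_{ie}$. If $r\le0$, then $G$ satisfies the constraint. If $(W^vy^{[v]})_i\ge r/2$, then $G$ and $2y$ satisfy it. Otherwise (KC) gives the premise of (3), so $S$ satisfies it.

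Each variable receives one value at its own node, so this is a solution of the extensive form. Its expected cost is at most $16\Lambda z^{\rm KC}$. Hence
$$\Gamma_{\rm KC}(\mathcal A)\le16C_0\,d\,h^2\big(h\ln h+\ln(dD)\big)^2.\tag{7}$$
Taking $h=d=\kappa$ and $D=2^\kappa$ proves the upper bound. In particular, a finite $\kappa$ implies Condition 1.

For the lower bound, let $\Gamma_g(\mathcal A)=\gamma<\infty$ and $K=\lceil2g\gamma\rceil\le3g\gamma$. By Lemmas 1 and 2, $d(\mathcal A)\le2K$ and $\mathcal A$ is $(4K,2^{4K+4})$-linkable. Therefore
$$\kappa\le4K+4\le16g\,\Gamma_g(\mathcal A).\tag{8}$$
The case $g=1$ completes the proof. □

## 3 Implications of Theorem 1

Condition 4 is weak on its face. It allows each column to be bought with probability 0.99, and it concerns only isolated sets of one fixed size. By Theorem 1, it already implies constant-factor rounding for all right-hand sides and for fractional values of any size.

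A standard way to improve single-scenario bounds is to group scenarios [18]. Inequality (8) shows that groups of bounded size do not enlarge the class of families with a bounded gap.

**Corollary 1** *For every family $\mathcal A$ and every $g\ge1$, the gaps $\Gamma_g(\mathcal A)$, $\Gamma(\mathcal A)$ and $\Gamma_{\rm KC}(\mathcal A)$ are all finite or all infinite. If $\Gamma_g(\mathcal A)=\gamma<\infty$, then $\Gamma_{\rm KC}(\mathcal A)=O\big((g\gamma)^5\ln^2(2g\gamma)\big)$.*

### 3.1 Sufficient Conditions from Isolated Pairs

For $h=2$, linkability can be checked on one matrix at a time. In the 0/1 case, isolated pairs are the two-element hyperedges used for online coloring in [2].

**Corollary 2** *Suppose that, in every matrix of $\mathcal A$, the last column belongs to at most $D$ isolated pairs, where $D\ge1$. Then $\Gamma_{\rm KC}(\mathcal A)=O(D\ln^2(2D))$.*

A matrix has *unimodal rows* if, in some ordering of its columns, every row is first nondecreasing and then nonincreasing. That ordering may differ from the order of the stages and may depend on the scenario. Examples include a single knapsack row and 0/1 matrices with consecutive ones in each row.

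**Corollary 3** *For the family of all nonnegative matrices with unimodal rows, $\Gamma_{\rm KC}$ is at most an absolute constant.*

In cooperative covering [3], each facility emits a signal that decays with distance, and each customer requires a given total signal.

**Corollary 4** *Let $\lambda\ge1$. Let $\mathcal A$ consist of all matrices with entries $\psi_i(\rho(p_i,s_e))$, where $p_i$ and $s_e$ are points of a metric space with metric $\rho$, and each $\psi_i:\mathbb R_+\to\mathbb R_+$ is nonincreasing with $\psi_i(3t)\ge\psi_i(t)/\lambda$ for all $t$. Then $\Gamma_{\rm KC}(\mathcal A)=O(\lambda\ln^2(2\lambda))$.*

For example, the decay $(1+t)^{-\alpha}$ gives a gap that depends only on $\alpha\ge0$.

### 3.2 Totally Unimodular Matrices

Total unimodularity does not determine whether the gap is bounded. Matrices with consecutive ones in each row have a bounded gap by Corollary 3. Example 1 in the Appendix shows that their transposes do not. Example 2 shows that the gap is unbounded even for the family of 0/1 matrices whose row–column incidence graph is a forest.

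*Remark 1* In both examples, the number of stages causes the failure. The programs of Lemma 1 then have 0/1 right-hand sides and no continuous variables. For such programs with $T$ stages and totally unimodular 0/1 matrices, the argument of [19] gives $z^*\le Tz^1$. Assign each required row to a node that supplies at least $1/T$ of its fractional coverage. At each node, $\min\{1,Tx\}$ covers the assigned rows, and total unimodularity gives an integral cover of no greater cost.

## 4 Conclusion

For multi-stage covering programs of the form (1), the worst-case strength of single-scenario facets is determined, up to a polynomial, by a combinatorial property of the columns. That property involves no probabilities, costs or right-hand sides. We have not determined the best exponent in Theorem 1, and we make no claim about the running time of the rounding. Other open questions are how fast an unbounded gap can grow with the number of stages, and whether packing programs admit a similar characterization.

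## 5 Appendix

**Proof of Lemma 4** We first recall the counting argument of [1]. We claim that, for each $Y\subseteq N$, there is a collection $\mathcal C_Y$ of at most $\exp(2d\ln^2(|Y|+1))$ subsets of $Y$ such that every pair in $\mathcal H$ satisfies $U\cap Y\subseteq X\subseteq U'$ for some $X\in\mathcal C_Y$.

Say that a pair labels $f$ with 1 if $f\in U$, and with 0 if $f\notin U'$. For $\mathcal H'\subseteq\mathcal H$, let $s(\mathcal H')$ count the subsets of $Y$ that it shatters. Let $\mathcal H'_{f,b}$ consist of its pairs that label $f$ with $b$. Then
$$s(\mathcal H')\ge s(\mathcal H'_{f,0})+s(\mathcal H'_{f,1}).$$
Indeed, neither subclass shatters a set containing $f$, and if both shatter $J$, then $\mathcal H'$ also shatters $J\cup\{f\}$.

Fix a pair, start with $\mathcal H'=\mathcal H$, and scan $Y$ in a fixed order. At $f$, guess the label $b$ that maximizes $s(\mathcal H'_{f,b})$, breaking ties toward 0. If the pair has the opposite label, correct the guess and replace $\mathcal H'$ by $\mathcal H'_{f,1-b}$. Let $X$ be the set of elements that end with label 1.

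Each correction at least halves $s(\mathcal H')$, which starts at no more than $(|Y|+1)^d$ and remains positive. There are thus at most $d\log_2(|Y|+1)$ corrections, and their positions determine $X$. This proves the claim.

If $n<t$, the event in the lemma is empty, so assume $n\ge t$. Let $S'$ be an independent copy of $S$. For a fixed $U$ with $\mu(U)\ge8$, Chebyshev's inequality gives $|S'\cap U|\ge\mu(U)/2$ with probability at least $1/2$. The probability in the lemma is therefore at most twice the probability that some pair satisfies
$$|S'\cap U|\ge t/2,\qquad|S\cap U'|<|S'\cap U|/4.\tag{9}$$

By the Chernoff bound, $Y=S\cup S'$ has more than $12n$ elements with probability at most $2^{-12n}\le e^{-t/12}$. Condition on $Y$, with $|Y|\le12n$, and on $S\cap S'$. Each remaining element of $Y$ belongs to $S$ or to $S'$ according to an independent fair coin.

For $X\in\mathcal C_Y$, the number $\nu=|S\cap X|+|S'\cap X|$ is now fixed, and $|S'\cap X|-|S\cap X|$ is a sum of at most $\nu$ independent signs. Event (9) implies that, for some $X$, we have $\nu\ge t/2$ and this difference exceeds $3\nu/5$. For each $X$, Hoeffding's inequality bounds the probability of this by $e^{-9\nu/50}\le e^{-t/12}$. A union bound, with $|Y|+1\le13n$, completes the proof. □

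**Proof of Corollary 1** Combine $\Gamma_g\le\Gamma\le\Gamma_{\rm KC}$ with (8) and the upper bound of Theorem 1. □

**Proof of Corollary 2** Link $e$ to every $f$ for which $\{f,e\}$ is isolated in $M_{\le e}$. A pair that is isolated in $M$ is also isolated in the prefix ending at its second column, so $\mathcal A$ is $(2,D)$-linkable. Moreover, $d(\mathcal A)\le D+1$. Apply (7). □

**Proof of Corollary 3** An isolated set consists of all columns on which some row is at least a certain threshold. It is therefore consecutive in the unimodal ordering. Each column lies in at most two isolated pairs, and Corollary 2 applies. □

**Proof of Corollary 4** Fix a column $e$, and call $f$ a partner if $\{f,e\}$ is isolated. Let $f$ be a partner farthest from $e$. Let $i$ be the row that isolates this pair, and let $t=\max\{\rho(p_i,s_e),\rho(p_i,s_f)\}$.

Every other partner is within $2t$ of $s_e$, and hence within $3t$ of $p_i$. Its entry in row $i$ is at least $\psi_i(t)/\lambda$. By isolation, these entries sum to less than $\psi_i(t)$, so there are fewer than $\lambda$ of them. Apply Corollary 2 with $D=\lambda+1$. □

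**Example 1** (Consecutive ones in each column; compare the coloring lower bounds in [14].) Fix integers $h$ and $D$ and a rule with at most $D$ links per column. Take a complete $(hD+1)$-ary tree with $h$ levels. The rows are its leaves. Each node gives a column indicating the leaves below it, and the columns are ordered from the lowest level to the root.

Descend from the root. The columns visited so far have at most $hD$ links to earlier columns, so some child's subtree contains none of their targets. Move to that child and continue. The support of the final leaf is an isolated $h$-set with no linked pair. The family is not linkable, so its gap is infinite by Theorem 1.

**Example 2** (Acyclic incidence graphs.) Fix $h$, $D$ and a rule as above. Begin with $(D+1)^h$ active rows and no columns. In each of $h$ rounds, split the active rows into groups of size $D+1$, and add one column indicating each group.

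The earlier supports of the rows in a group are disjoint, so one of them receives no link from the group's new column. Keep only that row active. Active rows always lie in different components, so the incidence graph remains a forest. The support of the last active row is an isolated $h$-set with no linked pair. Again, the gap is infinite.
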